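# SHORTEST ROUTES WITH PARKING CONSTRAINTS AND PIECEWISE CONSTANT TRAVEL TIMES IN PSEUDO-POLYNOMIAL TIME AND POLYNOMIAL SPACE

Claude

*Autonomous unpublished manuscript*

**Summary:** A network is given with piecewise constant integer travel times, intervals of forbidden movement and parking, and a horizon $T$. Its binary description has length $L$. It is shown that an earliest-arrival route can be found deterministically in $T\cdot L^{O(1)}$ operations with only $L^{O(1)}$ bits of storage. Thus the time-expanded network need not be stored, and the running time keeps its linear factor $T$. For each fixed $\varepsilon>0$, optimality has a dual certificate which a randomized test checks in $T^{1/2+\varepsilon}L^{O(1)}$ operations. Under two known complexity conjectures, the exponent of $T$ in the algorithm cannot be lowered, and the result does not extend to travel times with pieces of slope one.

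## Introduction

Let $G(N,A)$ be a finite directed graph in which the time needed for an arc depends on the moment of departure. A route from $p$ to $q$ is sought which arrives as early as possible, and not after a given horizon $T$. Cooke/Halsey [5] treat this by dynamic programming. If parking in the nodes is free, an early arrival is always at least as useful as a late one, and one label per node suffices (see [6]).

This fails under the parking constraints of Halpern/Priess [9]. A vehicle may now have to drive round cycles in order to reach an arc while it is open. Gaul [8] combines these constraints with general integer travel times and solves the problem through a dual program. His algorithm keeps, for each node, sets of feasible arrival and departure times together with their predecessors. The dual constraints are also written with such sets. In the worst case this is as much information as the reachable part of the time-expanded network of Ford/Fulkerson [7], which has a node for every pair (place, time). Since $T$ is written in binary, its size can be exponential in the size of the data.

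Routing without free parking is NP-hard (see [18],[23]), so a factor depending on $T$ is to be expected in the running time. The question is whether it must also appear in the storage. General methods for directed reachability do not decide this. Savitch's recursion [20] needs only polynomial storage, but its time bound is $(T\cdot\#N)^{O(\log(T\cdot\#N))}$. The method of Barnes et al. [2] has time polynomial in $T$, but saves only a factor $2^{O(\sqrt{\log(T\cdot\#N)})}$ of the storage.

Much more is known when only the *total* length of a route is constrained, as in the subset-sum problem. Lokshtanov/Nederlof [14] obtain pseudo-polynomial time and polynomial space by a Fourier transform (see also [11],[12]). Travel along an arc becomes a multiplication, and the frequencies can be processed one at a time. A time window at an intermediate node destroys this argument, because it couples all frequencies. Likewise, for routes through specified nodes, Karp's inclusion–exclusion method [13] removes the table indexed by sets of nodes, but under time windows a table indexed by time remains.

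In this paper the table is removed for piecewise constant integer travel times and arbitrary intervals of forbidden movement and parking. Each window is replaced by a rational function of low degree. Once denominators are cleared, each frequency is coupled to only polynomially many neighbours. The time-expanded network thereby becomes a narrow band system, which can be eliminated in a single sweep. We know of no earlier method for this problem which combines time polynomial in $T$ with storage polynomial in the input length.

The rational function is that of Newman [17], in the dyadic form used by Beigel/Reingold/Spielman [3]. The sweep is frontal elimination [10]. That Toeplitz matrices become approximately compressible after a Fourier transform is the basis of fast numerical solvers [4],[15].

A second, purely integer construction gives dual certificates whose length grows like $T^{1/2+\varepsilon}$. For subset sum, certificates of square-root length with a randomized check are due to Nederlof [16], and the idea of testing a table of polynomial values at a random point is used as in Williams [22]. A recent general protocol for time–space bounded computations [24] has exponent $12/13$.

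## Formulation of the Problem

Let $\mathcal T=\{0,1,\dots,T\}$ with $T\ge1$. All intervals are intervals of integers. Each arc $(i,j)$ has a travel time $l_{ij}:\mathcal T\to\mathcal T\cup\{\infty\}$, given as a list of intervals with one constant value on each. The value $\infty$ forbids departure. No monotonicity is assumed, so a later departure may give an earlier arrival. Each node has a list of no-parking intervals.

A *feasible route* consists of nodes $p=n_0,n_1,\dots,n_k=q$, not necessarily distinct, with integer arrival times $t_r$ and departure times $t'_r$ such that

$$t_0=0,\qquad t_r\le t'_r,\qquad t_{r+1}=t'_r+l_{n_rn_{r+1}}(t'_r)\le T, \tag{1}$$

$$\text{no } t \text{ with } t_r\le t<t'_r \text{ lies in a no-parking interval of } n_r. \tag{2}$$

The problem is to minimize $t_k$. These are the constraints of [8], and the model of [9] is a special case when its data are integers.

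Let $L$ be the length of the input, with nodes and intervals listed and all numbers in binary. Time is counted in bit operations and storage in bits.

**Theorem 1:** *For piecewise constant integer travel times, a deterministic algorithm finds an optimum route under (1), (2), or shows that none exists, in time $T\cdot L^{O(1)}$ and storage $L^{O(1)}$.*

*If in addition every node of a given set $N_0\subset N\setminus\{p\}$ must be entered exactly once, the same holds with time $2^{\#N_0}\,T\cdot L^{O(1)}$ and storage $L^{O(1)}$.*

An optimum route may have exponentially many arcs. It is returned as a list of polynomial length in which closed walks carry repetition counts. The second statement includes the traveling-salesman problem with time windows and such travel times: let $q$ be a copy of $p$ which takes over its entering arcs.

**Theorem 2:** *Fix $\varepsilon>0$. For problem (1), (2) with piecewise constant integer travel times there is a randomized test which reads the network, a time $\theta\in\mathcal T$ and a certificate, and has the following properties.*

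*(a) If no feasible route arrives by time $\theta$, some certificate is accepted with probability 1.*

*(b) Otherwise every certificate is rejected with probability at least $1/2$.*

*(c) The length of the certificate and the time of the test are $T^{1/2+\varepsilon}L^{O(1)}$, where the exponent of $L$ depends on $\varepsilon$.*

So the minimum arrival time is the first $\theta$ which has no certificate as in (a). The polynomials in $L$ have large degree, and both theorems concern horizons which are large compared with the number of intervals. No claim of practical speed is made.

## The Solution Procedure

The first task is to dispose of long routes. A *window network* $H$ is a directed multigraph with nodes $1,\dots,\nu$ and $\mu$ arcs $e=(u,v)$, where always $u<v$. Each arc has a constant length $l_e\in\mathcal T$, and each node has a nonempty window $I_v=[\alpha_v,\beta_v]\subset\mathcal T$. We may assume $\nu\ge2$ and $\mu\ge1$.

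A path from $1$ to $\nu$ is *admissible* if, at each of its nodes $v$, the length covered so far lies in $I_v$. Let $Z(H)$ be the number of admissible paths. Since a path is determined by its set of arcs, there are at most $2^\mu$ paths between two given nodes.

**Lemma 1:** *For $\theta\in\mathcal T$ one can construct in time $L^{O(1)}$ a window network $H(\theta)$, with $I_1=\{0\}$ and $I_\nu=\{\theta\}$, such that $Z(H(\theta))>0$ if and only if a feasible route arrives by time $\theta$. Every admissible path describes such a route.*

**Proof:** A *link* $(i,i',l,I)$ permits leaving $i$ at any time $t\in I$ and reaching $i'$ at $t+l$. Each finite piece of a travel time is a link. Parking is expressed by links $(i,i,1,I)$, where $I$ runs through the maximal intervals outside the no-parking intervals of $i$. Add a node $q^*$ with links $(q,q^*,0,\mathcal T)$ and $(q^*,q^*,1,\mathcal T)$. The question is then whether a sequence of links leads from $p$ at time $0$ to $q^*$ at exactly $\theta$.

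Let there be $n$ nodes and $m$ links. Cut $\mathcal T$ into at most $2m+1$ intervals, called *epochs*, so that the interval of each link is a union of epochs. Let $G_E$ be the static multigraph of the links open in epoch $E$. A *move* in $G_E$ is one of the following:

- doing nothing;
- using one link;
- running $2^j$ times through a closed walk of at most $n$ links, where $1\le 2^j\le T$.

Every walk in $G_E$ of length at most $T$ can be replaced by $s=n^2+m(1+\lfloor\log_2T\rfloor)$ moves with the same ends and the same length. This follows from a standard decomposition. Cut the walk at the first visit of each node, and erase cycles within each of the at most $n$ pieces. The remaining walk has at most $n^2$ links and visits the same nodes. The erased links form a nonnegative integer circulation, hence a sum of at most $m$ elementary cycles with positive integer multiplicities. Drop the cycles of length zero. The others have multiplicity at most $T$. Write these multiplicities in binary, and insert the resulting moves where the remaining walk meets the cycles.

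Now give $H(\theta)$ nodes $(E,r,i)$ for $0\le r\le s$. Moves of the first two kinds are arcs from stage $r$ to stage $r+1$. For the third kind and each $E,i,j$ and $r<s$, take $n+1$ layers of copies of the nodes of $G_E$. Join consecutive layers by the links of $G_E$, with lengths multiplied by $2^j$. Add arcs of length zero from $(E,r,i)$ to the first copy of $i$, and from every copy of $i$ to $(E,r+1,i)$. All these nodes get the window $E$.

For each link from $i$ to $i'$ open in $E$, and each later epoch $E'$, add an arc of the same length from $(E,s,i)$ to $(E',0,i')$. Add a source with window $\{0\}$, joined to stage $0$ of $p$ in the first epoch, and a sink with window $\{\theta\}$, reached from every $(E,s,q^*)$. These last arcs have length zero. Delete all arcs longer than $T$. The graph is acyclic and of polynomial size, and can be numbered as required.

On an admissible path each move begins and ends within its epoch. As lengths are nonnegative, every link of the move departs within that epoch and is therefore open. Links between epochs also depart while open. Conversely, split a feasible sequence of links at those links which end in a later epoch, and replace each remaining piece by $s$ moves. All intermediate times lie between the first and last time of the piece, so the resulting path is admissible. ∎

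It remains to compute $Z(H)$. In what follows, "polynomial" means polynomial in $\nu+\mu+\log T$. Let $M=2^h$ be the least power of two exceeding $2T$, and put

$$\omega=\exp(2\pi\sqrt{-1}/M),\qquad \kappa=\nu+\mu,\qquad d=2\kappa(2h+1).$$

For a node $v$ and an integer $t$ define

$$\begin{aligned}x_v(t)&=\sin\frac{\pi(t-\alpha_v+\frac12)}M\,\sin\frac{\pi(\beta_v-t+\frac12)}M\\&=\frac12\cos\frac{\pi(2t-\alpha_v-\beta_v)}M-\frac12\cos\frac{\pi(\beta_v-\alpha_v+1)}M .\end{aligned} \tag{3}$$

With $P(x)=\prod_{j=0}^{2h}(x+2^{-j})$, set

$$U_v(t)=P(x_v(t))^{2\kappa},\qquad V_v(t)=P(x_v(t))^{2\kappa}+P(-x_v(t))^{2\kappa}.$$

By the second line of (3), $x_v$ is a linear combination of $\omega^{-t},1,\omega^t$. Multiplying out gives

$$U_v(t)=\sum_{|j|\le d}U_{v,j}\,\omega^{jt},\qquad V_v(t)=\sum_{|j|\le d}V_{v,j}\,\omega^{jt}.$$

Consider unknowns $y_v(k)$, with $k$ taken modulo $M$, and for every $v$ and $k$ the equation

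$$\sum_{|j|\le d}\Big(V_{v,j}\,y_v(k-j)-U_{v,j}\sum_{e=(u,v)}\omega^{-(k-j)l_e}\,y_u(k-j)\Big)=\begin{cases}U_1(0)&v=1\\0&v\ne1.\end{cases} \tag{4}$$

Write this system as $By=c$. The $\nu$ indices $(v,k)$ with the same $k$ form *block* $k$. Add one further index $\infty$ and put

$$C=\begin{pmatrix}B&-c\\0&1\end{pmatrix},\qquad Q=C^*C,$$

where $*$ denotes the conjugate transpose. Let $C_k$ consist of the rows of $C$ in block $k+d$, and let $Q_k=C_k^*C_k$. Then

$$Q=Q_\infty+\sum_{k=0}^{M-1}Q_k, \tag{5}$$

where $Q_\infty$ has the single nonzero entry $1$ at $(\infty,\infty)$. By (4), $Q_k$ involves only $\infty$ and the blocks $k,\dots,k+2d$ modulo $M$.

The matrices $B$, $C$, $Q$ are never stored. The algorithm keeps one Hermitian matrix $W$, and only those rows and columns of it which have been touched and not yet eliminated. Put

$$w=(4d+1)\nu+1,\qquad \Lambda=2^{d^2},\qquad b=\lceil\log_2(16Mw\Lambda^2)\rceil .$$

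A *grid number* is a complex number whose real and imaginary parts are multiples of $2^{-b}$.

**Algorithm:**

**Step 1:** If $M\le4d$, count the admissible paths with an ordinary table over the pairs $(v,t)$, which is then of polynomial size, and stop. Otherwise set $W=Q_\infty$ and $k=0$.

**Step 2:**

2.1: Compute a Hermitian matrix $\tilde Q_k$ of grid numbers, on the same indices as $Q_k$, which differs from $Q_k$ by at most $2^{-b}$ in each entry.

2.2: Set $W=W+\tilde Q_k$.

2.3: If $k\ge2d$, eliminate block $k$. That is, with $o$ denoting the other indices, replace $W$ by $W_{oo}-W_{ok}W_{kk}^{-1}W_{ko}$, in exact rational arithmetic.

2.4: Round the entries of $W$ to nearest grid numbers, keeping $W$ Hermitian.

2.5: Set $k=k+1$. If $k<M$, repeat Step 2.

**Step 3:** Invert $W$ exactly. Return the integer nearest to the real part of the entry of $W^{-1}$ in row $(\nu,0)$ and column $\infty$.

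Three things have to be checked: that $U_v/V_v$ imitates the window, that (4) counts paths and is not too badly conditioned, and that the rounding does no harm. Let $\chi_v(t)$ be $1$ if $t\bmod M\in I_v$ and $0$ otherwise. All matrix norms are spectral norms.

**Lemma 2:** *For all integers $t$, the quotient $r_v(t)=U_v(t)/V_v(t)$ lies in $[0,1]$, and*

$$|r_v(t)-\chi_v(t)|\le9^{-\kappa},\qquad 2^{-2hd}\le V_v(t)\le2^{d+1}.$$

**Proof:** The function $x_v$ has period $M$. For $0\le t<M$, both sines in (3) are positive if $t\in I_v$, and exactly one is negative otherwise. Each has absolute value at least $\sin(\pi/2M)\ge1/M$. Hence $x_v(t)>0$ exactly when $\chi_v(t)=1$, and $\xi=|x_v(t)|$ satisfies $2^{-2h}\le\xi\le1$.

Choose $j\in\{0,\dots,2h\}$ with $2^{-j}\le\xi\le2^{1-j}$. The ratio $|2^{-j}-\xi|/(2^{-j}+\xi)$ is at most $1/3$ for this $j$, and at most $1$ for every other $j$. So $|P(-\xi)|\le P(\xi)/3$, which gives the estimate for $r_v$ for either sign of $x_v(t)$. Each factor of $P(\xi)$ lies between $2^{-2h}$ and $2$, which gives the bounds for $V_v$. Finally $0\le U_v\le V_v$, because the exponent $2\kappa$ is even. ∎

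**Lemma 3:** *$Q$ is positive definite with $\|Q\|\le\Lambda$ and $\|Q^{-1}\|\le\Lambda$. The entry of $Q^{-1}$ in row $(\nu,0)$ and column $\infty$ differs from $Z(H)$ by at most $1/9$.*

**Proof:** For functions $f_v$ on the integers modulo $M$, consider the equations

$$V_v(t)f_v(t)-U_v(t)\sum_{e=(u,v)}f_u(t-l_e)=\begin{cases}U_1(0)&v=1,\ t=0\\0&\text{otherwise.}\end{cases} \tag{6}$$

The transform $y_v(k)=\sum_t f_v(t)\omega^{-kt}$ carries (6) into (4). Dividing (6) by $V_v(t)$ and solving in the order $v=1,\dots,\nu$ shows that the solution is unique, and that

$$y_\nu(0)=\sum_t f_\nu(t)=\sum_{\text{paths from }1\text{ to }\nu}\ \ \prod_{v\text{ on the path}}r_v(\tau_v),$$

where $\tau_v$ is the length of the path up to $v$.

If every $r_v$ is replaced by $\chi_v$, this sum becomes $Z(H)$. Indeed, a time in $\mathcal T$ followed by one arc gives a time at most $2T<M$. So a path which meets all its windows modulo $M$ meets them without reduction. By Lemma 2,

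$$|y_\nu(0)-Z(H)|\le2^\mu\,\nu\,9^{-\kappa}\le1/9 .$$

Next,

$$C^{-1}=\begin{pmatrix}B^{-1}&y\\0&1\end{pmatrix},\qquad Q^{-1}=C^{-1}(C^{-1})^*.$$

The last row of $C^{-1}$ is a unit vector, so the last column of $Q^{-1}$ is $(y,1)$. This proves the statement about the entry.

The matrix of (6) is $V(I-rS)$. Here $V$ and $r$ are diagonal, and $S$ is a sum of $\mu$ shift operators of norm one, one for each arc. Since $H$ is acyclic, $(rS)^\nu=0$. The Fourier transform is a multiple of a unitary map, so $B$ is unitarily similar to $V(I-rS)$. Using Lemma 2, $d\ge10\kappa\ge30$ and $d\ge12h$, one obtains

$$\|B\|\le2^{d+1}(1+\mu)\le2^{2d},\qquad \|B^{-1}\|\le\nu\mu^\nu2^{2hd}\le2^{d^2/5},\qquad \|c\|\le\sqrt M\,2^{d+1}\le2^{2d}.$$

Therefore $\|C\|\le\|B\|+\|c\|+1$ and $\|C^{-1}\|\le\|B^{-1}\|(1+\|c\|)+1$ are both at most $2^{d^2/2}$. ∎

**Lemma 4:** *The algorithm returns $Z(H)$. Its storage is polynomial, and its time is $T$ times a polynomial.*

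**Proof:** Let $M>4d$. During iteration $k$, the matrix $W$ involves only $\infty$, the blocks $0,\dots,2d-1$, and the blocks $k,\dots,\min(k+2d,M-1)$. So its order is at most $w$. Each of the at most $2M$ errors made in 2.1 and 2.4 is thus a Hermitian matrix of norm at most $w2^{-b}$, supported on indices not yet eliminated. Let $X$ be the sum of the errors made so far, extended by zeros. At all times

$$\|X\|\le2Mw2^{-b}\le\frac1{8\Lambda^2},$$

so $Q+X$ is positive definite, and both it and its inverse have norm at most $2\Lambda$.

The following statement holds throughout.

(7) *The sum of $W$ and the matrices $Q_k$ not yet used is the Schur complement of $Q+X$ on the indices not yet eliminated.*

At the start this is (5). Steps 2.2 and 2.4 preserve it, because adding a matrix supported on the remaining indices commutes with taking the Schur complement. In 2.3 one has $k\ge2d$, and every $Q_{k'}$ with $k'>k$ involves only $\infty$, blocks above $k$ and blocks below $2d$. No unused matrix touches block $k$. So eliminating this block from $W$ eliminates it from the whole sum, and (7) is preserved. The pivot $W_{kk}$ is a principal block of a positive definite matrix and is therefore invertible.

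The Schur complement in (7) has norm at most $\|Q+X\|\le2\Lambda$. The sum of the unused $Q_k$ lies between $0$ and $Q$ in the semidefinite order. Hence $\|W\|\le3\Lambda$, and the grid numbers in $W$ have polynomially many bits. Steps 2.3 and 3 are exact linear algebra on data of polynomial size, and take polynomial time.

So does 2.1. The coefficients $U_{v,j},V_{v,j}$ arise from (3) by multiplying trigonometric polynomials of degree at most $d$. The powers of $\omega$ are evaluated after reducing their exponents modulo $M$. All intermediate magnitudes have polynomially bounded logarithms from above, so polynomially many guard bits suffice. There are $M\le4T$ iterations, and they reuse the same storage.

At the end, (7) shows that $W^{-1}$ is the principal submatrix of $(Q+X)^{-1}$ on $\infty$ and the blocks $0,\dots,2d-1$. Moreover

$$\|(Q+X)^{-1}-Q^{-1}\|\le2\Lambda^2\|X\|\le1/4 .$$

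By Lemma 3, the entry read in Step 3 is within $1/4+1/9<1/2$ of $Z(H)$. ∎

**Proof of Theorem 1:** By Lemmas 1 and 4, bisection finds the least $\theta$ with $Z(H(\theta))>0$, or shows that there is none. No predecessor lists are needed to recover a route. Go once through the arcs of $H(\theta)$, and delete each arc whose deletion leaves the count positive. The remaining arcs form one admissible path. Altogether $L^{O(1)}$ counts are computed.

For a set $N_0$, take copies $0,\dots,\#N_0$ of the network. A travel link entering a node of $N_0$ is *marked*. It leads from one copy to the next, and does not leave the last copy. All other links, including parking, stay within their copy. Ask for a route from $p$ in the first copy to $q$ in the last, and form $H(\theta)$.

Marked links lie on no closed walk. In Lemma 1 they are therefore never erased and never part of a move of the third kind. Every admissible path uses exactly $\#N_0$ of them. For $N'\subset N_0$, let $H_{N'}$ arise from $H(\theta)$ by deleting the arcs of marked links which enter $N'$. As in [13],

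$$\sum_{N'\subset N_0}(-1)^{\#N'}Z(H_{N'})$$

counts the admissible paths which enter every node of $N_0$, and hence enter each exactly once. The terms are computed one after another. Bisection and deletion of arcs apply as before. ∎

## The Dual Problem

By Lemma 1, a dual certificate has to show that $Z(H)=0$ for $H=H(\theta)$. The idea is to add lengths digit by digit and to postpone the carries. A path has fewer than $\nu$ arcs, so the carries matter only near the ends of a window.

Let $R=\nu^{\lceil1/\varepsilon\rceil}$, let $D$ be the least integer with $R^D>T$, and put $\Delta=\nu(R-1)+1$. For fixed $\varepsilon$ these numbers are polynomially bounded. Write $x^{[j]}=\lfloor x/R^j\rfloor$, so that $x^{[j]}-Rx^{[j+1]}$ is digit $j$ of $x$. For $0\le j\le D$ and an integer $g\ge0$, call the pair $(v,g)$

- *inner* at level $j$ if $\alpha_v^{[j]}<g<\beta_v^{[j]}-\nu$;
- *outer* at level $j$ if $g<\alpha_v^{[j]}-\nu$ or $g>\beta_v^{[j]}$;
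- *critical* at level $j$ otherwise.

Each level has at most $2\nu(\nu+1)$ critical pairs. For $j<D$ and $0\le\rho<\Delta$,

$$(v,g)\text{ inner (outer) at level }j+1\ \Longrightarrow\ (v,Rg+\rho)\text{ inner (outer) at level }j. \tag{8}$$

To see this, let $x$ be $\alpha_v$ or $\beta_v$. If $g>x^{[j+1]}$, then $Rg+\rho\ge R(x^{[j+1]}+1)>x^{[j]}$. If $g<x^{[j+1]}-\nu$, then $Rg+\rho\le Rx^{[j+1]}-R-\nu<x^{[j]}-\nu$.

Let $(u,g)$ and $(v,g')$ be critical at level $j$. Along a path from $u$ to $v$ with at least one arc, start with the value $g$ and add $l_e^{[j]}$ on each arc $e$. The path is a *$j$-segment* between the two pairs if this gives an inner pair at every intermediate node and the value $g'$ at $v$. Its weight is the monomial $\prod_{i<j}z_i^{\sigma_i}$, where $\sigma_i$ is the sum of digit $i$ of the lengths of its arcs.

Let $F_j(z_0,\dots,z_{j-1})$ be the matrix, indexed by the critical pairs of level $j$, whose entries are the total weights of the $j$-segments. Each entry has degree less than $\Delta$ in each variable.

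**Lemma 5:** *For integer points $z$ with coordinates between $0$ and $2D\Delta$, each of the following can be computed in polynomial time:*

*(a) $F_D(z)$;*

*(b) $F_j(z)$, given $F_{j+1}(z,0),\dots,F_{j+1}(z,\Delta-1)$;*

*(c) $Z(H)$, given $F_0$.*

**Proof:** At such points all entries are integers between $0$ and $\Gamma=2^\mu(2D\Delta)^{D\Delta}$, and so have polynomially many bits.

(a) At level $D$ there are no inner pairs, and the critical pairs are the pairs $(v,0)$. The segments are the single arcs.

(b) Interpolation yields the coefficient of each power of $z_j$ in $F_{j+1}(z,z_j)$. Fix a critical pair of level $j$ and write it as $(u,Rg_0+\rho_0)$ with $0\le\rho_0<R$. By (8), $(u,g_0)$ is critical at level $j+1$.

Follow any path from $u$. Let $g$ be $g_0$ plus the sum of the $l_e^{[j+1]}$ so far, and let $\rho$ be $\rho_0$ plus the sum of digit $j$ of these $l_e$. Then $\rho\le\nu(R-1)$, and the current value at level $j$ is $Rg+\rho$.

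If the path is a $j$-segment, (8) shows that none of its pairs $(v,g)$ is outer at level $j+1$, and that the last one is critical. Cutting at the critical pairs decomposes it uniquely into $(j+1)$-segments. Conversely, a nonempty chain of $(j+1)$-segments from $(u,g_0)$ is a $j$-segment exactly when $(v,Rg+\rho)$ is inner at level $j$ at every junction and critical at the end. At its other nodes the pair is inner by (8).

The required row of $F_j(z)$ is therefore a weighted count of paths in an acyclic graph of triples $(v,g,\rho)$, with $(v,g)$ critical at level $j+1$ and $0\le\rho<\Delta$. The step from $(v,g,\rho)$ to $(v',g',\rho+\sigma)$ has as weight the coefficient of $z_j^\sigma$ in the corresponding entry of $F_{j+1}(z,z_j)$. The conditions on junctions and ends depend only on the triple. There are at most $2\nu(\nu+1)\Delta$ triples, so the count takes polynomial time.

(c) At level $0$ the values are the true times. Inner pairs satisfy their windows and outer pairs violate them. The pairs $(1,0)$ and $(\nu,\theta)$ are critical. Hence the admissible paths correspond one to one to the chains of $0$-segments from $(1,0)$ to $(\nu,\theta)$ whose junctions $(v,g)$ satisfy $g\in I_v$. These are counted from $F_0$ in the order of the nodes. ∎

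**Proof of Theorem 2:** Let $J=\lfloor D/2\rfloor$. The certificate is the table of the values of $F_J$ on $\{0,\dots,\Delta-1\}^J$. Any such table, true or false, determines a unique matrix $\tilde F$ of polynomials of degree less than $\Delta$ in each variable. The test has two parts.

1. Choose $z$ uniformly from $\{1,\dots,2D\Delta\}^J$. Compute $F_J(z)$ from $H$ by the recursion of Lemma 5(a),(b), and $\tilde F(z)$ from the table by interpolation. Reject if they differ.
2. Compute $F_0$ from the table by Lemma 5(b), and then $Z(H)$ by Lemma 5(c). Accept if and only if the result is $0$.

The test also rejects as soon as an entry of the table, or of a matrix computed in part 2, is not an integer between $0$ and $\Gamma$. This keeps all numbers short even for a false table.

The true table is accepted with certainty if $Z(H)=0$, and rejected otherwise. For a false table, some entry of $\tilde F-F_J$ is a nonzero polynomial of total degree less than $D\Delta$. A nonzero polynomial of total degree $\delta$ vanishes on at most a fraction $\delta/\#Y$ of a grid $Y^J$ (see [21]). So part 1 rejects with probability at least $1/2$.

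The table has $\Delta^J$ matrices, and the recursion in part 1 has $\Delta^{D-J}$ leaves. Length and time are thus $\Delta^{\lceil D/2\rceil}L^{O(1)}$. From $R^{D-1}\le T$ and $\Delta\le R^{1+\varepsilon}$ it follows that

$$\Delta^{\lceil D/2\rceil}\le\Delta\cdot\Delta^{(D-1)/2}\le\Delta\cdot T^{(1+\varepsilon)/2}.\qquad ∎$$

Finally, Theorem 1 is compared with what can be expected of any method. Abboud et al. [1] prove, under the Strong Exponential Time Hypothesis, that for every $\varepsilon>0$ there is $\delta>0$ such that subset sum with $n$ items and target $T$ has no algorithm with time $O(T^{1-\varepsilon}2^{\delta n})$. Pilipczuk/Wrochna [19, Conjecture 1] conjecture that a longest common subsequence of $k$ strings of total length $n$ cannot be found in time $n^{f(k)}$ and space $f(k)n^{O(1)}$, for any computable $f$.

**Lemma 6:** *(a) Under the Strong Exponential Time Hypothesis, problem (1), (2) cannot be solved in time $T^{1-\varepsilon}L^{O(1)}$ for any $\varepsilon>0$, whatever the storage.*

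*(b) Suppose that pieces of a travel time may also have the form $t+\text{const}$. Under the conjecture of [19], the problem then cannot be solved in time $(TL)^{O(1)}$ and storage $L^{O(1)}$.*

**Proof:** (a) Take a chain which offers, for each item, one passage of length zero and one whose length is the size of the item. Forbid all parking, and end with an arc of length zero which is open only at time $T$. This is subset sum, and $L$ is polynomial in $n+\log T$.

(b) A nondeterministic machine can check for a common subsequence of given length, starting from given positions, by keeping $k$ positions and a counter. It uses $\lambda=O(k\log n)$ bits and $s=n^{O(1)}$ steps. The strings can be built into a control with $n^{O(1)}$ states. With polynomial slowdown the bits can be kept in a circular register, so that every step removes the leading bit $\gamma$ and appends a bit $\gamma'$.

Put $K=2^\lambda$ and forbid all parking. Represent control state $i$ with register content $x$ after $r$ steps by the node $(i,r)$ at time $t=4Kr+x$. A transition from $i$ to $i'$ which reads $\gamma$ and writes $\gamma'$ becomes an arc from $(i,r)$ to $(i',r+1)$. It is open for $\gamma K/2\le x<(\gamma+1)K/2$, and has the positive travel time $4K+x-\gamma K+\gamma'$, of slope one in $t$. The arrival time is

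$$4K(r+1)+(2x-\gamma K+\gamma'),$$

which represents the new register content. Subdivide parallel arcs, and join the accepting nodes to $q$, by arcs of length zero.

Here $T=4K(s+1)=n^{O(k)}$ and $L=n^{O(1)}$. The supposed algorithm would answer each such question in time $n^{O(k)}$ and space $n^{O(1)}$. Polynomially many questions determine a longest common subsequence, contrary to the conjecture. ∎

## References:

[1] Abboud, A., K. Bringmann, D. Hermelin and D. Shabtay: SETH-Based Lower Bounds for Subset Sum and Bicriteria Path. ACM Trans. Algorithms 18 (2022) 6:1–6:22.

[2] Barnes, G., J.F. Buss, W.L. Ruzzo and B. Schieber: A Sublinear Space, Polynomial Time Algorithm for Directed s-t Connectivity. SIAM J. Comput. 27 (1998) 1273–1282.

[3] Beigel, R., N. Reingold and D. Spielman: PP Is Closed under Intersection. J. Comput. System Sci. 50 (1995) 191–202.

[4] Chandrasekaran, S., M. Gu, X. Sun, J. Xia and J. Zhu: A Superfast Algorithm for Toeplitz Systems of Linear Equations. SIAM J. Matrix Anal. Appl. 29 (2007) 1247–1266.

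[5] Cooke, K.L. and E. Halsey: The Shortest Route through a Network with Time-Dependent Internodal Transit Times. J. Math. Anal. Appl. 14 (1966) 493–498.

[6] Dreyfus, S.E.: An Appraisal of Some Shortest-Path Algorithms. Oper. Res. 17 (1969) 395–412.

[7] Ford, L.R. and D.R. Fulkerson: Constructing Maximal Dynamic Flows from Static Flows. Oper. Res. 6 (1958) 419–433.

[8] Gaul, W.: On Constrained Shortest-Route Problems. Institut für Angewandte Mathematik und Informatik, Universität Bonn.

[9] Halpern, J. and I. Priess: Shortest Path with Time Constraints on Movement and Parking. Networks 4 (1974) 241–253.

[10] Irons, B.M.: A Frontal Solution Program for Finite Element Analysis. Int. J. Numer. Methods Eng. 2 (1970) 5–32.

[11] Jin, C., N. Vyas and R. Williams: Fast Low-Space Algorithms for Subset Sum. Proc. SODA (2021).

[12] Kane, D.M.: Unary Subset-Sum Is in Logspace. arXiv:1012.1336 (2010).

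[13] Karp, R.M.: Dynamic Programming Meets the Principle of Inclusion and Exclusion. Oper. Res. Lett. 1 (1982) 49–51.

[14] Lokshtanov, D. and J. Nederlof: Saving Space by Algebraization. Proc. STOC (2010) 321–330.

[15] Martinsson, P.G., V. Rokhlin and M. Tygert: A Fast Algorithm for the Inversion of General Toeplitz Matrices. Comput. Math. Appl. 50 (2005) 741–752.

[16] Nederlof, J.: A Short Note on Merlin-Arthur Protocols for Subset Sum. arXiv:1602.01819 (2016).

[17] Newman, D.J.: Rational Approximation to |x|. Michigan Math. J. 11 (1964) 11–14.

[18] Orda, A. and R. Rom: Shortest-Path and Minimum-Delay Algorithms in Networks with Time-Dependent Edge-Length. J. ACM 37 (1990) 607–625.

[19] Pilipczuk, M. and M. Wrochna: On Space Efficiency of Algorithms Working on Structural Decompositions of Graphs. Proc. STACS (2016); arXiv:1509.05896.

[20] Savitch, W.J.: Relationships between Nondeterministic and Deterministic Tape Complexities. J. Comput. System Sci. 4 (1970) 177–192.

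[21] Schwartz, J.T.: Fast Probabilistic Algorithms for Verification of Polynomial Identities. J. ACM 27 (1980) 701–717.

[22] Williams, R.: Strong ETH Breaks with Merlin and Arthur: Short Non-Interactive Proofs of Batch Evaluation. Proc. CCC (2016).

[23] Zeitz, T.: NP-Hardness of Shortest Path Problems in Networks with Non-FIFO Time-Dependent Travel Times. Inform. Process. Lett. 179 (2023) 106287.

[24] Short Non-Interactive Proofs for Time-Space Computations. Preprint, arXiv:2612.30022 (2026).
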